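# Functional aggregation along a Markov chain: the minimax rate in the noise, the approximation error and the mixing time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Juditsky and Nemirovski showed that the best convex combination of $M$ functions bounded by $L$ can be matched, from $N$ independent observations with noise level $\sigma$, to within $O(L(L+\sigma)\sqrt{\ln M/N})$. We allow the design to be a Markov chain with mixing time $\tau$, possibly driven by the noise itself. We determine the minimax excess risk, up to absolute constants, for all values of $M,N,L,\sigma,\tau$ and of the approximation error $\delta$. The rate is a sum of three terms, and the term containing the noise does not depend on $\tau$. It is attained by lightly penalized least squares, with no assumption on the functions except boundedness. The exact rate is proved under a second moment of the noise with a logarithmic weight. Outside a narrow range of parameters, finite variance is enough.

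## 1. Introduction

Suppose that a bounded regression function $f$ is observed through

$$(x_t,\ y_t=f(x_t)+e_t),\qquad t=1,\dots,N. \tag{1}$$

Here $(x_t)_{t\ge1}$ is a stationary Markov chain on a standard Borel space, with unknown kernel $P$ and unknown marginal $\mu$. Its mixing time is at most the positive integer $\tau$:

$$\sup_{x,A}|P^\tau(x,A)-\mu(A)|\le 1/4. \tag{2}$$

Let $\mathcal F_t$ be generated by $x_1,y_1,\dots,x_{t-1},y_{t-1},x_t$. We assume that the law of $(y_t,x_{t+1})$ given $\mathcal F_t$ depends only on $t$ and $x_t$, and that

$$E\{e_t\mid\mathcal F_t\}=0,\qquad E\{e_t^2\mid\mathcal F_t\}\le\sigma^2. \tag{3}$$

The chain need not be reversible, and $x_{t+1}$ may depend on $e_t$. Independent observations satisfy these assumptions with $\tau=1$.

**AGGREGATION PROBLEM.** We are given functions $f_1,\dots,f_M$, a bound $L$ on $|f|$ and on all $|f_i|$, and a convex compact subset $\Lambda$ of the unit $\|\cdot\|_1$-ball of $\mathbf R^M$. Put

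$$f_\lambda=\sum_i\lambda_if_i,\qquad \psi(\lambda)=\int(f-f_\lambda)^2d\mu,\qquad \psi^*=\delta^2=\min_\Lambda\psi .$$

The task is to choose $\lambda_N\in\Lambda$ with small excess risk $E\psi(\lambda_N)-\psi^*$.

For independent data, the main theorem of Juditsky and Nemirovski [7] bounds the excess risk by $CL(L+\sigma)\sqrt{\ln M/N}$. If $\Lambda$ is the ball, the simplex $\{\lambda\ge0,\sum\lambda_i\le1\}$ or the simplex $\{\lambda\ge0,\sum\lambda_i=1\}$, then $N+1$ nonzero weights suffice. We call these three sets *standard*.

Later results are conveniently expressed through

$$\Phi_n(a,b)=ab\sqrt{\frac1n\ln\Big(1+\frac{b^2M^2}{a^2n}\Big)},\qquad \Phi_n(0,b)=0 .$$

This function increases in $a$ and $b$, and it is of order $b^2M/n$ when $bM\le a\sqrt n$. Tsybakov [19] found the optimal dependence on $M$ and $N$, which is $\Phi_N(1,1)$. Lecué [9] proved that least squares attains $\Phi_N(L,L)$ when the responses are also bounded by $L$. For a fixed design and Gaussian noise the rate is $\Phi_N(L,\sigma)$ [16, 3]. For a random design, Srebro, Sridharan and Tewari [18] obtained the order $L^2\ln M/N+L\sqrt{(\sigma^2+\delta^2)\ln M/N}$ with a tuned entropy penalty. Sharper bounds for independent data are available under norm equivalence assumptions; see [12].

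For dependent data, blocking and ergodic mirror descent [6] in effect replace $N$ by $N/\tau$. In linear regression this loss is known to be necessary under misspecification but not for independent noise [13]. Leading terms free of the mixing time were obtained in [2, 21, 22], under density, hypercontractivity or norm comparison conditions that enter the remainders and burn-in times. Such conditions do not hold uniformly over bounded dictionaries.

Define

$$R=\frac{\tau L^2\ln M}{N}+\Phi_N(L,\sigma)+\Phi_{N/\tau}(\delta,L). \tag{4}$$

Let $R^\circ$ be the same sum with the middle term replaced by $\min\{\sigma^2M/N,\ L\sigma\sqrt{\ln M/N}\}$. Our main result is as follows.

**THEOREM 1.1.** *Let $M\ge3$. There is an estimator $\lambda_N\in\Lambda$, which uses $L$ and $\tau$ but not $P,\mu,\sigma$ or $\delta$, with the following properties.*

(i) *Under (2) and (3), $\ E\psi(\lambda_N)-\psi^*\le C\min\{L^2,R^\circ\}$.*

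(ii) *If moreover*

$$E\{e_t^2\ln_+^2(|e_t|/\sigma)\mid\mathcal F_t\}\le\sigma^2, \tag{5}$$

*then $E\psi(\lambda_N)-\psi^*\le C\min\{L^2,R\}$.*

(iii) *For a standard $\Lambda$, the estimator can be taken to have at most $\lceil N/(\tau\ln M)\rceil$ nonzero weights and to be computed in $O(MN\ln 2N)$ operations.*

*If $M\ge\ln N$, then (i) and (ii) can also be achieved without knowing $\tau$.*

Condition (5) holds for $\mathcal N(0,\sigma^2)$ noise and is void for $\sigma=0$. It also holds whenever a conditional moment of order above two is bounded, with $\sigma$ a multiple of the corresponding norm. Theorem 3.1 shows that $\min\{L^2,R\}$ is a lower bound for every estimator and all values of the six parameters.

To read (4), put $\delta_0^2=3\tau L^2\ln M/N$. Monotonicity of $\Phi$ and the inequality $\ln(1+M^2)\le3\ln M$ give

$$\Phi_{N/\tau}(\delta,L)\le\delta_0\max\{\delta,\delta_0\}. \tag{6}$$

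Hence (i) implies the simpler bound

$$C\Big(\frac{\tau L^2\ln M}{N}+L\sqrt{\frac{(\sigma^2+\tau\delta^2)\ln M}{N}}\Big).$$

Since $\delta\le2L$, part (i) with $\tau=1$ contains the bound of [7], up to the value of the constant and under the same hypotheses.

Dependence affects only the cost of exploring the design and the cost of misspecification. For instance, let $\delta=0$, $\sigma=L=1$, $M=N^{1/2}$ and $\tau=N^{2/5}$. Then $R\asymp N^{-1/2}$, as for independent data. The optimal bound for $N/\tau$ independent observations is at least of order $N^{-3/10}$.

**EXAMPLE (nonlinear autoregression).** Section 6 of [7] applies aggregation, without proof, to systems $y_t=f(y_{t-1},\dots,y_{t-d})+e_t$ with i.i.d. Gaussian noise. Take $x_t=(y_{t-1},\dots,y_{t-d})$. The conditional density of $y_t$ at $y$ is at least the noise density at $|y|+L$, and this minorant has mass $\epsilon=\Pr\{|e_1|>L\}$. So (2) holds with $\tau=d\lceil2\epsilon^{-d}\rceil$. Theorem 1.1 therefore covers the stationary system, for any dictionary fixed in advance.

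One case is left unresolved. Put $\gamma=\sigma M/(L\sqrt N)$. Under (3) alone, bound (i) matches the lower bound when $\gamma=O(1)$ or $\gamma\ge M^{\epsilon}$ for a fixed $\epsilon>0$. Between these ranges we need (5), and Proposition 3.1 shows that our estimator needs some condition of this kind. All our bounds are in expectation, and the constants are not optimized.

Section 2 proves the risk bounds, Section 3 the lower bounds, and Section 4 the complexity bound. We write $\mu h=\int h\,d\mu$ and $\|h\|^2=\mu(h^2)$. The letters $c,C$ denote positive absolute constants.

## 2. Functional aggregation: the penalized stochastic counterpart

Fix a continuous function $\omega:\Lambda\to[0,3\ln M]$ that is 1-strongly convex with respect to $\|\cdot\|_1$. One may always take $\omega(\lambda)=3\ln M\,\|\lambda\|_p^2$ with $1/p=1-1/(2\ln M)$. Indeed, $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ for $1<p\le2$ [1], and $\|\lambda\|_1^2\le3\|\lambda\|_p^2$. Let

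$$\hat\lambda=\arg\min_{\lambda\in\Lambda}\Big\{\frac12\sum_{t=1}^N(y_t-f_\lambda(x_t))^2+\beta\omega(\lambda)\Big\}. \tag{7}$$

Penalties of this type are classical [8, 18]. Our analysis combines stability [5] with offset processes [11]. Its closest antecedent is the work of Vaškevičius and Zhivotovskiy [20], who showed for independent data and Euclidean balls that a ridge penalty of constant weight saves a logarithm over least squares.

Let $\lambda^*$ minimize $\psi$ on $\Lambda$, and put $f^\perp=f-f_{\lambda^*}$. For $g=f_\lambda-f_{\lambda^*}$ with $\lambda\in\Lambda$, we have

$$\psi(\lambda)-\psi^*=\|g\|^2-2\mu(f^\perp g),\qquad \mu(f^\perp g)\le0, \tag{8}$$

where the inequality follows from convexity of $\Lambda$. Every such $g$ belongs to the symmetric class $\mathcal G=\{f_u:\|u\|_1\le2\}$. With $\theta=1/5000$, define

$$\mathcal M(g)=\sum_te_tg(x_t)+\sum_t\big[(f^\perp g)(x_t)-\mu(f^\perp g)\big],$$

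$$U=E\sup_{g\in\mathcal G}\Big\{\mathcal M(g)-\theta\sum_tg(x_t)^2-\theta N\|g\|^2\Big\}\ \ge0 .$$

**THEOREM 2.1.** *If $\beta\ge10^4\tau L^2$, then $E\psi(\hat\lambda)-\psi^*\le C(U+\beta\ln M)/N$.*

**PROPOSITION 2.1.** *We have $U\le CNR^\circ$. Under (5), we also have $U\le CNR$.*

The excess risk never exceeds $4L^2$. So these two statements, with $\beta=10^4\tau L^2$, prove parts (i) and (ii) of Theorem 1.1.

### 2.1. Consequences of mixing

Put $m=2\tau$. The following facts are of a familiar kind; the operator argument for (c) is in the style of [10].

**LEMMA 2.1.** (a) *There are a probability measure $\nu$ and a Markov kernel $Q$ with $P^m(x,\cdot)=\frac12\nu+\frac12Q(x,\cdot)$ for all $x$. Moreover, $\mu=\sum_{k\ge0}2^{-k-1}\nu Q^k$.*

(b) *If $\mu h=0$, then $E(\sum_{t\le N}h(x_t))^2\le7mN\|h\|^2$.*

(c) *If in addition $|h|\le1/(4m)$, then $E\exp\{\sum_{t\le N}h(x_t)\}\le\exp\{CmN\|h\|^2\}$.*

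**PROOF.** (a) Let $q(x,\cdot)$ be the minimum of 1 and a jointly measurable $\mu$-density of the absolutely continuous part of $P^\tau(x,\cdot)$. By (2), $\int(1-q(x,z))\mu(dz)\le1/4$. Therefore

$$P^m(x,dy)\ge\Big(\int q(x,z)q(z,y)\mu(dz)\Big)\mu(dy)\ge\Big(\int q(z,y)\mu(dz)-\frac14\Big)_+\mu(dy).$$

The last measure does not depend on $x$ and has mass at least $1/2$. Normalize it to obtain $\nu$. The series follows by iterating $\mu=\frac12\nu+\frac12\mu Q$.

(b) Since $\mu Q\le2\mu$, a centered $h$ satisfies

$$\|P^mh\|^2=\tfrac14\operatorname{Var}_\mu(Qh)\le\tfrac14\mu Q(h^2)\le\tfrac12\|h\|^2. \tag{9}$$

The covariance at lag $k$ is thus at most $2^{-\lfloor k/m\rfloor/2}\|h\|^2$. Summing over lags gives (b).

(c) First let $|h|\le1/4$, $\mu h=0$ and $\rho=\|h\|$. Write a unit vector of $L_2(\mu)$ as $v=a+w$, with $a$ constant and $\mu w=0$. From $|e^h-1|\le2|h|$ and $0\le e^h-1-h\le h^2$ we get

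$$|\mu(e^hv)|\le|a|+\rho^2+2\rho\|w\|,\qquad \operatorname{Var}_\mu^{1/2}(e^hv)\le2\rho+e^{1/4}\|w\|.$$

By (9), and because $\sqrt e/2<1$,

$$\|P^m(e^hv)\|^2\le a^2+\tfrac{\sqrt e}2\|w\|^2+C\rho\|w\|+C\rho^2\le1+C'\rho^2 .$$

Iterating this operator bound shows that the sum of $h(x_t)$ over $k$ times spaced $m$ apart has exponential moment at most $\exp(Ck\rho^2)$. For $h$ as in (c), apply this to $mh$ on each residue class modulo $m$, and use Hölder's inequality. □

### 2.2. Proof of Theorem 2.1

The difficulty is to pass from the empirical norm of the error to its $L_2(\mu)$-norm. A comparison that is uniform over $\Lambda$ would lose an unbounded factor (see Proposition 3.1). We instead build a second trajectory that meets the first often, so that pieces of the two can be exchanged, and that still samples $\mu$ afresh.

*Step 1: two linked trajectories.* Cut $\{1,\dots,N\}$ into $n=\lceil N/m\rceil$ consecutive blocks $B_j$ of length $m$, the last possibly shorter. Let $S_j=x_{jm+1}$, and let $Z_j$ be the observations in $B_j$.

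Following the splitting construction of [14], the sample can be generated from independent fair bits $\eta_j$. Draw $S_0$ from $\mu$. At step $j$, draw $S_j$ from $\nu$ if $\eta_j=1$, and from $Q(S_{j-1},\cdot)$ otherwise. Then draw $Z_j$ from its conditional law given $(S_{j-1},S_j)$.

Take further independent fair bits $\eta_j'$ and $c_j$. Call $j\ge1$ a *link* if $\eta_j=\eta'_j=c_j=1$. By convention, $0$ is a link and $\eta'_0=1$. Generate $(S'_j,Z'_j)$ from the bits $\eta'_j$ by the same rule, with new independent draws, except that $S'_j=S_j$ at links.

At a link $j\ge1$, the common state has law $\nu$ independently of the past. Hence the primed sample has the same law as the original one. The $\sigma$-field $\mathcal Z$ generated by all $(\eta_j,S_j,Z_j)$ is independent of the bits $\eta'_j,c_j$ and of the new draws.

The links cut $\{1,\dots,n\}$ into *segments*. Each segment starts just after a link and ends at the next link or at $n$. Fix an interval $I$ and condition on its being a segment. The two trajectories enter $I$ from the same state and evolve on $I$ by a symmetric rule. Unless $I$ is the last segment, they also leave it in the same state. Consequently:

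> **Exchange property.** Conditionally on $I$ being a segment, exchanging the primed and unprimed variables indexed by $I$ preserves their joint law.

Let $\hat\lambda^I$ be the estimator (7) computed after $Z_j$ is replaced by $Z'_j$ for $j\in I$. Put $g=f_{\hat\lambda}-f_{\lambda^*}$, $g^I=f_{\hat\lambda^I}-f_{\lambda^*}$ and $X_j=\sum_{t\in B_j}g(x'_t)^2$. With $I$ ranging over the segments, define

$$A=E\sum_tg(x_t)^2,\qquad A'=E\sum_jX_j,\qquad B=NE\|g\|^2,$$

$$D=mL^2E\sum_I\|\hat\lambda-\hat\lambda^I\|_1^2,\qquad T=E\sum_I\max_{j\in I}X_j .$$

All five quantities are finite.

*Step 2: stability.* Let

$$\ell_I(\lambda)=\frac12\sum_{j\in I}\sum_{t\in B_j}\big[(y_t-f_\lambda(x_t))^2-(y_t-f_{\lambda^*}(x_t))^2\big],$$

and define $\ell'_I$ and $\mathcal M'$ from the primed sample. Adding the strong convexity inequalities for the two objectives at their minimizers gives

$$\beta\|\hat\lambda-\hat\lambda^I\|_1^2\le[\ell'_I(\hat\lambda)-\ell_I(\hat\lambda)]+[\ell_I(\hat\lambda^I)-\ell'_I(\hat\lambda^I)].$$

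By the exchange property, the two brackets have the same expectation on the event that $I$ is a segment. Sum over $I$ and use $\beta\ge5000mL^2$:

$$5000D\le A'-A+2E\{\mathcal M(g)-\mathcal M'(g)\}.$$

The definition of $U$, applied to each sample separately, gives $E\mathcal M(g)\le\theta(A+B)+U$ and $E\mathcal M'(-g)\le\theta(A'+B)+U$. Therefore

$$5000D\le2(A'+B)+4U. \tag{10}$$

Next, $|g-g^I|\le L\|\hat\lambda-\hat\lambda^I\|_1$, so

$$\max_{j\in I}X_j\le2\sum_{j\in I}\sum_{t\in B_j}g^I(x'_t)^2+2mL^2\|\hat\lambda-\hat\lambda^I\|_1^2 .$$

A second use of the exchange property yields

$$T\le2A+2D. \tag{11}$$

*Step 3: bounding $A'$.* Let $r(j)$ be the last index $r<j$ with $\eta'_r=1$. We cover the blocks by three classes.

If $j$ is a link, it is the last block of its segment. These blocks contribute at most $T$ to $A'$.

Consider next the blocks for which $r(j)$ is a link. The bit $\eta'_{j+1}$ is jointly independent of this event and of $X_j$. Their contribution therefore equals

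$$2E\sum_jX_j\,\eta'_{j+1}\mathbf 1\{r(j)\text{ is a link}\}.$$

In the segment following a link $l$, a nonzero term requires $j\in\{l^+-1,l^+\}$, where $l^+$ is the first index after $l$ with $\eta'_{l^+}=1$. So the contribution is at most $4T$.

Finally, suppose that neither $j$ nor $r(j)$ is a link. Then $S'_{r(j)}$ and all later primed draws up to $Z'_j$ are new. Put $H_j=\sum_{i=0}^{|B_j|-1}P^i(g^2)$, and recall that $g$ is $\mathcal Z$-measurable. Summing over $k=j-1-r(j)$, the conditional contribution of block $j$ given $\mathcal Z$ is at most

$$\sum_{k\ge0}2^{-k-1}\nu Q^kH_j=\mu H_j=|B_j|\,\|g\|^2 .$$

Altogether,

$$A'\le B+5T. \tag{12}$$

*Step 4: bounding $B$.* For $2\le r<j\le n-1$, let $\mathcal E_{rj}$ be the event that $r-1$ is a link and

$$\eta'_r=1,\quad c_r=0,\quad \eta'_{r+1}=\dots=\eta'_{j-1}=0,\quad c_j=0,\quad \eta'_{j+1}=1 .$$

On this event, $r$ is the first index of the segment containing $j$. As in Step 3, at most two of these events occur per segment. With $k=j-r-1$ and $H=\sum_{i<m}P^i(g^2)\le4mL^2$, we have

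$$E\{X_j\mathbf 1_{\mathcal E_{rj}}\mid\mathcal Z\}=\frac{\eta_{r-1}}{32}\,2^{-k-1}\nu Q^kH .$$

By Lemma 2.1(a), the sum over $j$ is at least $\frac{\eta_{r-1}}{32}\big(m\|g\|^2-4mL^22^{-(n-1-r)}\big)$. Summing over $r$, we obtain

$$64T\ge mE\Big\{\|g\|^2\sum_{r=1}^{n-2}\eta_r\Big\}-8mL^2 .$$

Let $\Sigma=\sum_{r=1}^n\eta_r$. The inner sum is at least $n/4-2-(n/4-\Sigma)_+$, and $E(n/4-\Sigma)_+\le\operatorname{Var}(\Sigma)/n=1/4$. Since $\|g\|^2\le4L^2$ and $mn\ge N$, it follows that

$$B\le256T+68mL^2. \tag{13}$$

*Step 5: conclusion.* Inequalities (11)–(13) give $A'+B\le1034(A+D)+136mL^2$. By (10), $1034D\le\frac12(A'+B)+U$. Hence

$$B\le2068A+2U+272mL^2. \tag{14}$$

Compare the objective (7) at $\hat\lambda$ and at $\lambda^*$. Its value at $\lambda^*$ exceeds its minimum by at least $\frac12\sum_tg(x_t)^2$, which gives

$$\sum_tg(x_t)^2\le\mathcal M(g)+N\mu(f^\perp g)+3\beta\ln M .$$

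Put $G=-NE\mu(f^\perp g)\ge0$. Taking expectations and using (14),

$$A+G\le\theta(A+B)+U+3\beta\ln M\le\tfrac12A+2U+mL^2+3\beta\ln M .$$

Thus $A$ and $G$ are at most $C(U+\beta\ln M)$, and by (14) so is $B$. By (8), the excess risk equals $(B+2G)/N$. □

### 2.3. Proof of Proposition 2.1

We use Maurey's sampling argument [15], much as in [19, 9, 3]. Let $\mathbf b_1,\dots,\mathbf b_M$ be the coordinate vectors of $\mathbf R^M$.

**LEMMA 2.2.** *Let $Z$ be a random linear form and $V$ a random nonnegative quadratic form on $\mathbf R^M$, and let $s,v>0$. Suppose that $E\max_iV(\mathbf b_i)\le v$ and*

$$E\exp\{(Z(u)-V(u))/s\}\le1\qquad\text{for }\|u\|_1\le2. \tag{15}$$

*If $z=M\sqrt{s/v}\ge1$, then, with $\ell=\ln(3+z^2)$,*

$$E\sup_{\|u\|_1\le2}\{Z(u)-V(u)\}\le C\sqrt{sv\ell}+Cs\ln M. \tag{16}$$

*If (15) holds for all $u\in\mathbf R^M$, the last term of (16) can be omitted. In that case, whatever the value of $z$,*

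$$E\sup_{\|u\|_1\le2}Z(u)\le4\sqrt{sv\ln2M}. \tag{17}$$

**PROOF.** Each $u$ in the ball is the mean of a random vertex $\pm2\mathbf b_i$. The average $\tilde u$ of $k\le M$ independent copies of this vertex satisfies $E_{\tilde u}V(\tilde u)\le V(u)+4\max_iV(\mathbf b_i)/k$. It lies in a fixed grid with at most $\binom{2M+k-1}{k}\le(9M/k)^k$ points. By (15) and Jensen's inequality, the left side of (16) is at most

$$4v/k+sk\ln(9M/k).$$

Take $k=\lceil k_0\rceil$ with $k_0=M/(z\sqrt\ell)$. The first term is at most $4\sqrt{sv\ell}$. The second is at most $C\sqrt{sv\ell}$ if $k_0\ge1$, and equals $s\ln9M$ otherwise. This proves (16).

If (15) holds everywhere, apply it at the points $\pm2\alpha\mathbf b_i$, with $\alpha>0$. This bounds the left side of (17) by $4\alpha v+s\ln(2M)/\alpha$, and optimizing over $\alpha$ proves (17). When $k_0<1$ we have $\ln2M\le C\ell$, so (17) removes the last term of (16). □

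We treat the two sums in $\mathcal M$ separately, giving each of them half of the offset $\theta N\|g\|^2$. The first sum vanishes if $\sigma=0$ and the second if $\delta=0$, so we ignore those cases.

Let $(\varphi_k)$ be an $L_2(\mu)$-orthonormal basis of the span of the dictionary. It has at most $M$ elements. Each of the two sums, viewed as a linear form $Z$, satisfies almost surely

$$\sup_{g\in\mathcal G}\{Z(g)-\tfrac\theta2N\|g\|^2\}\le\frac1{2\theta N}\sum_kZ(\varphi_k)^2. \tag{18}$$

*The approximation error.* Let $Z$ be the second sum. Since $|f^\perp|\le2L$, Lemma 2.1(b) bounds the expectation of (18) by $C\tau L^2M$. If $\tau L^2M^2\le N\delta^2$, this is at most $CN\Phi_{N/\tau}(\delta,L)$.

Otherwise, put

$$V(u)=\frac{\theta N}{8L^2}\|f^\perp f_u\|^2\le\frac\theta2N\|f_u\|^2,\qquad v=N\delta^2,\qquad s=C_1\tau L^2 .$$

For a large enough absolute constant $C_1$, Lemma 2.1(c) applies to $h=(f^\perp f_u-\mu(f^\perp f_u))/s$ and gives (15). Also $z\ge1$. So (16) gives the bound $CN\Phi_{N/\tau}(\delta,L)+C\tau L^2\ln M$.

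*The noise under (3).* For the first sum, orthogonality of martingale differences bounds the expectation of (18) by $C\sigma^2M$.

For a second bound, let $\zeta_t$ be $\mathcal F_{t+1}$-measurable, conditionally centered given $\mathcal F_t$, and of conditional variance at most $\varsigma^2$. Put $q_t=\zeta_t^2+E\{\zeta_t^2\mid\mathcal F_t\}$. The inequality $\exp(x-x^2/2)\le1+x+x^2/2$ and successive conditioning show, as in [4], that (15) holds for all $u$ and any $s>0$ with

$$Z(u)=\sum_t\zeta_tf_u(x_t),\qquad V(u)=\frac1{2s}\sum_tq_tf_u(x_t)^2,\qquad v=\frac{NL^2\varsigma^2}{s}. \tag{19}$$

Taking $\zeta_t=e_t$ in (17) gives the bound $4L\sigma\sqrt{N\ln2M}$. We have proved that $U\le CNR^\circ$.

*The noise under (5).* If $\gamma=\sigma M/(L\sqrt N)\le1$, the bound $C\sigma^2M$ is enough. Suppose that $\gamma>1$. Put $T_{-1}=0$ and, for $j\ge0$,

$$T_j=\sigma\exp(2^j),\qquad e_{tj}=e_t\mathbf 1\{T_{j-1}<|e_t|\le T_j\},\qquad \zeta_{tj}=e_{tj}-E\{e_{tj}\mid\mathcal F_t\}.$$

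Then $e_t=\sum_j\zeta_{tj}$. By (3) and (5), $E\{e_{tj}^2\mid\mathcal F_t\}\le\varsigma_j^2$ with $\varsigma_j=2^{1-j}\sigma$.

Use (19) for layer $j$ with $s_j=2T_j^2/\theta$. We have $q_{tj}\le2e_{tj}^2+3\varsigma_j^2$, and for each $t$ at most one $e_{tj}$ is nonzero. Hence $\sum_jq_{tj}/T_j^2\le4$, and so

$$\sum_jV_j(u)\le\theta\sum_tf_u(x_t)^2 .$$

Thus the empirical offset in $U$ covers all layers together. For layer $j$, the parameter of Lemma 2.2 is $z_j=2^j\exp(2^{j+1})\gamma/\theta\ge1$. That lemma bounds the total contribution by

$$CL\sigma\sqrt N\sum_{j\ge0}2^{-j}\sqrt{2^j+\ln(1+\gamma^2)}\le CN\Phi_N(L,\sigma).\qquad\square$$

### 2.4. Concentration of the weights

For a standard $\Lambda$ we sparsify as in Section 2.1 of [7]. Write the estimator as the mean of a random vertex of $\Lambda$, and average $K$ independent copies of that vertex. The result lies in $\Lambda$ and has at most $K$ nonzero entries. By the bias–variance identity, its expected risk is larger by at most $L^2/K$. For $K=\lceil N/(\tau\ln M)\rceil$, this is at most the first term of (4).

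### 2.5. Unknown mixing time

Let $M\ge\ln N$. We may assume $N\ge2$ and $\tau\le N$, since otherwise the bounds are trivial. On the first $\lfloor N/2\rfloor$ observations, compute (7) with $\beta=10^42^kL^2$ for $k=0,\dots,K$, where $K=\lceil\log_2N\rceil$. Select the candidate $\hat k$ with the smallest squared error on the remaining $N_2$ observations.

Let $g_k$ be the $k$th fitted function minus $f_{\lambda^*}$, and put $\Delta_k=\|g_k\|^2-2\mu(f^\perp g_k)\ge\|g_k\|^2$. Let $\Xi$ be the supremum in the definition of $U$, computed on the second part of the sample. With sums taken over that part, put

$$\Xi'=\max_k\Big(\Big|\sum_tg_k(x_t)^2-N_2\|g_k\|^2\Big|-\tfrac14N_2\|g_k\|^2\Big)_+ .$$

The validation error of candidate $k$, minus that of $f_{\lambda^*}$, equals $\sum_tg_k(x_t)^2-2\mathcal M(g_k)-2N_2\mu(f^\perp g_k)$. This differs from $N_2\Delta_k$ by at most $\frac12N_2\Delta_k+2\Xi+2\Xi'$. Therefore, for every $k$,

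$$\Delta_{\hat k}\le3\Delta_k+8(\Xi+\Xi')/N_2 .$$

Choose $k$ with $\tau\le2^k<2\tau$. Theorem 2.1 and Proposition 2.1 bound $E\Delta_k$ and $E\Xi$ as required.

It remains to bound $E\Xi'$. By Lemma 2.1(a), the second part of the chain can be coupled with a stationary chain independent of the first part, so that they differ at no more than $2m$ times in expectation. This replacement changes $E\Xi'$ by at most $8mL^2$.

For the independent chain, apply Lemma 2.1(c) to $h=\pm(g_k^2-\|g_k\|^2)/s$, with $s=C_2\tau L^2$ and $C_2$ large. Since $\mu(g_k^4)\le4L^2\|g_k\|^2$, this gives $E\exp(\Xi'/s)\le2K+3$. Hence $E\Xi'\le C\tau L^2\ln(2K+3)\le C\tau L^2\ln M$, which proves the last assertion of Theorem 1.1.

## 3. Lower bound

None of the three terms in (4) can be reduced.

**THEOREM 3.1.** *Let $M\ge3$, $N,\tau\ge1$, $L>0$, $\sigma\ge0$ and $0\le\delta\le2L$, and let $\Lambda$ contain $\{\lambda\ge0,\sum\lambda_i=1\}$. For every estimator $\hat f$, whether or not it is an aggregate, there is an aggregation problem with a reversible chain satisfying (2), independent $\mathcal N(0,\sigma^2)$ noise and $\psi^*\le\delta^2$, for which*

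$$E\|\hat f-f\|^2-\psi^*\ge c\min\{L^2,R\}.$$

**COMMENT.** The noise term is essentially known [19, 16]. We derive it together with the third term.

**PROOF.** Let $\mu$ be uniform on $[0,1)$. By truncation we may assume that $|\hat f|\le L$.

The *lazy chain* stays in place with probability $4^{-1/\tau}$ and otherwise makes a new draw from $\mu$. It is reversible and satisfies (2). Put $n_0=\lceil2+3N/\tau\rceil$. The expected number of draws up to time $N$, including the first, is at most $n_0/2$.

*Step 1: the first term.* Take $d=\min\{\lfloor\log_2M\rfloor,n_0\}$ disjoint intervals of length $1/(2n_0)$. Let the dictionary contain all $2^d$ functions that equal $\pm L$ on each interval and vanish elsewhere. Choose $f$ uniformly among them, so that $\psi^*=0$. The lazy chain misses any given interval with probability at least $1/2$. The average risk is therefore at least

$$dL^2/(4n_0)\ge c\min\{L^2,\tau L^2\ln M/N\}.$$

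This proves the theorem if $\tau>N$. From now on let $\tau\le N$, so that $n_0\le6N/\tau$.

*Step 2: two auxiliary experiments.* Let $w_1,\dots,w_M$ be the first $M$ Rademacher functions, rescaled to an interval $[0,p)$ and extended by zero. Put $f_i=hw_i$. These functions are orthogonal, with norm $\rho=h\sqrt p$.

Form $k\le M/2$ disjoint groups of $K=\lfloor M/k\rfloor$ indices. Let $J$ contain one independent uniform index from each group, and put $g_J=k^{-1}\sum_{i\in J}f_i$. Consider $n$ independent observations $(x,y)$, with $x\sim\mu$, in either of the following experiments.

- (G) Here $p=1$ and $y=g_J(x)+\mathcal N(0,\sigma^2)$. Put $(a,b)=(L,\sigma)$.
- (S) Here $p=\delta^2/(4L^2)$. On $[0,p)$, $y=\pm L$ with conditional mean $g_J(x)$; elsewhere $y=0$. Put $(a,b)=(\delta,L)$.

We claim that, for suitable $k$ and $h$, every estimator satisfies

$$E\|\hat f-g_J\|^2\ge c\min\{a^2,\Phi_n(a,b)\}. \tag{20}$$

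Assume $a,b>0$, and set $\rho^2=\min\{a^2/16,\ b^2k^2\ln K/(4n)\}$. Then $h\le L/2$.

Fix the indices in all groups but one. Let $P_i$ be the law of the sample when the remaining index is $i$, and let $P_0$ be its law when that summand of $g_J$ is deleted. The second moment of $dP_i/dP_0$ under $P_0$ equals $\exp\{n\rho^2/(k^2b^2)\}$ in (G). In (S) it is at most $(1+4\rho^2/(3k^2b^2))^n$. Both quantities are at most $\sqrt K$. By the Cauchy–Schwarz inequality, any decoder $\hat\imath$ satisfies

$$\frac1K\sum_iP_i\{\hat\imath=i\}\le K^{-3/4}\sum_iP_0\{\hat\imath=i\}^{1/2}\le K^{-1/4}\le2^{-1/4}.$$

Project $\hat f$ onto the span of the group and decode by the nearest of the points $f_i/k$. A decoding error forces a squared error of at least $\rho^2/(2k^2)$ in that span. Summing over the orthogonal groups,

$$E\|\hat f-g_J\|^2\ge c\min\{a^2/k,\ b^2k\ln(M/k)/n\}.$$

Put $z=bM/(a\sqrt n)$, $\ell=\ln(1+z^2)$ and $k_0=M/(z\sqrt\ell)$. There are three cases.

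- If $z\le2$, take $k=\lfloor M/2\rfloor$. Both entries of the minimum are at least $cb^2M/n\ge c\Phi_n(a,b)$.
- If $z>2$ and $k_0\ge1$, take $k=\lfloor k_0\rfloor$. Then $\ln(M/k)\ge\ell/3$, and both entries are at least $c\Phi_n(a,b)$.
- If $z>2$ and $k_0<1$, take $k=1$. Either $z\ge M$ or $\ell\le3\ln M$, so $z^2\ln M\ge M^2/3$. Both entries are then at least $a^2/3$.

This proves (20). Experiment (G) with $n=N$ is itself an admissible problem, and it gives the lower bound $c\min\{L^2,\Phi_N(L,\sigma)\}$.

*Step 3: the third term.* Take the dictionary of (S) designed for $n=n_0$. Cut $[0,p)$ into $2^q$ equal cells, with $q\ge M$, so that every $w_i$ is constant on each cell. Given $J$, let $f$ take independent values $\pm L$ on the cells, with mean $g_J$, and let it vanish elsewhere. Every realization satisfies $\psi^*\le\|f-g_J\|^2\le4L^2p=\delta^2$.

Observe $f$ along the lazy chain. For an independent point $x_0\sim\mu$, the average excess risk is at least

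$$E\{(\hat f(x_0)-f(x_0))^2-(g_J(x_0)-f(x_0))^2\}. \tag{21}$$

The pairs $(x,f(x))$ at $x_0$ and at the successive draws can be coupled with independent observations from (S). The coupling fails only if two of these points fall in the same cell, which has probability at most $(N+1)^22^{-q}$. The holding times and the Gaussian noise merely randomize the estimator.

In (S), expression (21) becomes $E\|\hat f-g_J\|^2$. With probability at least $1/2$, independently of everything else, there are at most $n_0$ draws. Taking $q$ large in (21) and using (20), we obtain the lower bound $c\min\{\delta^2,\Phi_{N/\tau}(\delta,L)\}$.

If $\delta\ge\delta_0$, then by (6) this minimum equals $\Phi_{N/\tau}(\delta,L)$. If $\delta<\delta_0$, the third term of (4) is at most $\delta_0^2$ and is covered by Step 1. Taking the largest of the three lower bounds completes the proof. □

### 3.1. The roles of the penalty and of condition (5)

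**PROPOSITION 3.1.** *For each of the following statements there is a sequence of problems with independent observations, $L=1$ and $N\to\infty$, along which it holds.*

(a) *The noise is zero, and every unpenalized least squares estimator over $\Lambda$ has excess risk at least $cR\ln N/\ln\ln N$.*

(b) *The noise has variance $\sigma^2=1$, and the excess risk of (7), for any fixed $\beta\ge0$, is at least $cR\sqrt{\ln N}/\ln\ln N$.*

**PROOF.** Let $q\to\infty$, $p=\lfloor\ln q/(4\ln\ln q)\rfloor$ and $k=\lceil4p^2\ln q\rceil$. Let $\mu$ be uniform on the cells $(a,j)$ of an array with $p$ rows and $q$ columns. By Hoeffding's inequality there are $s_1,\dots,s_q\in\{\pm1\}^k$ with $|s_j^Ts_{j'}|\le k/p$ for $j\ne j'$.

The dictionary consists of two families. The first contains the $(2k)^p\le q$ functions $(a,j)\mapsto\epsilon_as_j(i_a)$, indexed by signs $\epsilon_a$ and coordinates $i_a$. The second contains the $pq$ functions

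$$h_{aj}(a',j')=-\frac pk\,s_j^Ts_{j'}\,\mathbf 1\{a'=a,\ j'\ne j\}.$$

Thus $M\le(p+1)q$, and all functions are bounded by 1.

Choose one cell $(a,j_a)$ in each row. Averaging the first family over independent uniform $i_a$, with $\epsilon_a=s_{j_a}(i_a)$, gives the function $(a,j)\mapsto s_{j_a}^Ts_j/k$. Adding $p^{-1}\sum_ah_{aj_a}$ to it gives the indicator of the chosen cells. Half of this indicator is therefore a convex combination of the dictionary.

Let $\Lambda$ be the convex hull of the resulting coefficient vectors. Then $\{f_\lambda:\lambda\in\Lambda\}$ consists of all nonnegative arrays with row sums $1/2$. Take $f=0$, so that $\delta=1/(2q)$.

(a) Let $N=\lfloor pq\ln q\rfloor$. By (6), $R=O(\ln N/N)$. We use a coupon collector argument, as in [20]. The $r$th factorial moment of the number of unobserved cells in a row is $q(q-1)\cdots(q-r+1)(1-r/(pq))^N\to1$. So a row has exactly one unobserved cell with probability tending to $1/e$. In such a row, least squares must put the value $1/2$ on that cell. Its excess risk is therefore at least $c/q\ge c'pR$.

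(b) Let $N=pq^2$. Let $e_t=\pm q$ with probability $1/(2q^2)$ each, and $e_t=0$ otherwise. Then $R=O(\sqrt{\ln p/N})$. With probability tending to one, the following events all hold:

- there are at most $2p$ nonzero errors, and they lie in distinct cells;
- at least $p/3$ rows contain a positive error;
- no cell is visited more than $2q$ times.

Compare $\hat f=f_{\hat\lambda}$ with the array that puts $1/2$ on a cell with a positive error in each such row and is constant in the other rows. For this array $g$, we have $\frac12\sum g(x_t)^2-\sum e_tg(x_t)\le-pq/12+O(p)$. The penalty is $O(\ln q)$, so $\sum e_t\hat f(x_t)\ge pq/13$ for large $q$. The Cauchy–Schwarz inequality over the at most $2p$ affected cells gives $\|\hat f\|^2\ge1/(338q)$. Since $1/q=\sqrt{p/N}$, the claim follows. □

## 4. The algorithm

It remains to prove the operation count in Theorem 1.1(iii). Adjoining the functions $-f_i$, or the zero function, reduces every standard set to the simplex $\{\lambda\ge0,\sum\lambda_i=1\}$ with $M'\le2M$ vertices. This changes $R$ and $R^\circ$ by at most a constant factor.

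On this simplex take $\omega(\lambda)=\sum_i\lambda_i\ln(M'\lambda_i)$, which is admissible by Pinsker's inequality. Let $W(z)=\max_\Lambda\{z^T\lambda-\omega(\lambda)\}$. The vector $\nabla W(z)$ has entries proportional to $\exp(z_i)$, and $\nabla W$ is 1-Lipschitz from $\|\cdot\|_\infty$ to $\|\cdot\|_1$. Put $\phi_t=(f_i(x_t))_i$. We solve (7) by the stochastic dual coordinate method of [17].

**ALGORITHM 4.1.** Start from $\alpha=0\in\mathbf R^N$ and $z=0\in\mathbf R^{M'}$. Repeat $\lceil8N\ln N\rceil$ times:

1. Draw $t$ uniformly from $\{1,\dots,N\}$ and compute $r=y_t-\phi_t^T\nabla W(z)-\alpha_t$.
2. Add $r/2$ to $\alpha_t$, and add $r\phi_t/(2\beta)$ to $z$.

Return $\tilde\lambda=\nabla W(z)$.

Each iteration costs $O(M)$ arithmetic operations and function evaluations. The total exceeds the cost of the stochastic approximation method of [7] by a logarithmic factor, and the sample has to be stored.

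**THEOREM 4.1.** *If $\sigma^2\le L^2N$ and $\beta\ge10^4L^2$, then $E\psi(\tilde\lambda)\le E\psi(\hat\lambda)+4L^2/N$.*

If $\sigma^2>L^2N$, then $R$ and $R^\circ$ are at least $L^2$, and any output satisfies the risk bounds. So Theorem 4.1 and Section 2.4 complete the proof of Theorem 1.1.

**PROOF.** Throughout the algorithm $z=z(\alpha)=\beta^{-1}\sum_t\alpha_t\phi_t$. The function

$$J(\alpha)=\tfrac12\|\alpha-y\|_2^2+\beta W(z(\alpha))$$

is 1-strongly convex, and $\partial_tJ=-r$. Let $\alpha^*$ be its minimizer, and put $J^*=J(\alpha^*)$ and $z^*=z(\alpha^*)$. The equations $\alpha^*_t=y_t-\phi_t^T\nabla W(z^*)$ show that $\nabla W(z^*)$ satisfies the optimality condition for (7). Hence $\nabla W(z^*)=\hat\lambda$.

Along coordinate $t$, the derivative $\partial_tJ$ has Lipschitz constant at most $1+L^2/\beta\le2$. One iteration therefore lowers $J$ by at least $r^2/4$. Averaged over $t$, the decrease is at least $\|\nabla J\|_2^2/(4N)\ge(J-J^*)/(2N)$. Initially,

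$$E\{J(0)-J^*\}\le\tfrac12E\|\nabla J(0)\|_2^2\le\tfrac12N(4L^2+\sigma^2).$$

At termination we thus have $E\{J-J^*\}\le\frac12N^{-3}(4L^2+\sigma^2)$.

On the other hand, $\nabla J(\alpha^*)=0$ and the strong convexity of $\omega$ give

$$J-J^*\ge\beta\big[W(z)-W(z^*)-\hat\lambda^T(z-z^*)\big]=\beta\big[W(z)-z^T\hat\lambda+\omega(\hat\lambda)\big]\ge\frac\beta2\|\tilde\lambda-\hat\lambda\|_1^2 .$$

It follows that $E\|\tilde\lambda-\hat\lambda\|_1\le1/N$. Since $\psi$ is $4L^2$-Lipschitz on $\Lambda$ with respect to $\|\cdot\|_1$, the theorem follows. □
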